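\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\wh}{\widehat{w}}
\allowdisplaybreaks

\title{Exact Consistency Thresholds for Adaptive Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much excitation is needed to recover a linear model from adaptively collected data. Least squares is consistent under the Lai--Wei condition, which for bounded inputs asks that the smallest eigenvalue of the design matrix outgrow $\log n$. We determine exactly which growth rates allow \emph{some} estimator to be consistent. At rate $\log n$ none is, even with Gaussian noise and a known policy. A second threshold lies below it. In simple linear regression, the parameter can be narrowed down to two candidates at rate $\sqrt{\log n}$, but to no fixed number of candidates at any smaller power of $\log n$. We also give a biased ridge estimator that is consistent under a local condition, weaker than that of Lai and Wei, under which least squares can fail.
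\end{abstract}

\section{Introduction}
Bandit algorithms, pricing rules and adaptive controllers choose each input after seeing the earlier outputs. Their records are often reused to estimate the underlying linear model, and the first thing to ask of such an estimate is that it converge to the truth. Let $G_n$ be the design matrix after $n$ rounds. If the inputs are fixed in advance, least squares converges as soon as $\lmin(G_n)\to\infty$ \citep{LRW}. If they are adaptive, the standard guarantee is that of \citet{LW}, which also requires
\begin{equation}\label{Eq:LW}
\lmin(G_n)\,/\,\log\lmax(G_n)\to\infty .
\end{equation}
The logarithm matters. A policy with logarithmic regret typically gathers information of order $\log n$ about the directions that it avoids, so its data just miss \eqref{Eq:LW}.

In this paper we ask whether the logarithm is a weakness of least squares or a limit of the data. To our knowledge, this has been open since the work of Lai and Wei. We answer it for every growth rate of $\lmin(G_n)$, and we show what can still be learned when consistency is impossible.

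\vspace{.2truecm}
\noindent{\bf Previous Work.} Condition \eqref{Eq:LW} improved on those of \citet{AT} and \citet{CH}. Lai and Wei showed by example that least squares can fail when the ratio in \eqref{Eq:LW} stays bounded, but their example does not constrain other estimators. Bayesian arguments point the other way: for a fixed policy and Gaussian noise, $\lmin(G_n)\to\infty$ suffices for Lebesgue-almost every parameter \citep{Sternby,Kumar}. \citet{NR} showed that the exceptional set of least squares need not be empty. This leaves open whether a better estimator removes it.

More recent work studies inference \citep{Deshpande} and the minimax cost of adaptivity. The closest results are the lower bounds of \citet{Khamaru} and \citet{Lattimore}, which show that logarithmic factors in confidence widths are unavoidable; see also \citet{Lin} and, for kernels, \citet{HS}. These results bound a worst-case error at a given horizon, with a hard instance that may change with the horizon. A bound of this kind does not prevent an estimator from converging on every fixed instance.

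\vspace{.2truecm}
\noindent{\bf Contributions.} Our main result, Theorem \ref{Th:Main}, gives a necessary and sufficient growth condition for every dimension and every number of candidate estimates. Three constructions lead to it. In Section \ref{Sec:Biased} we give an estimator that needs only a local version of \eqref{Eq:LW}. In Section \ref{Sec:Two} we combine a linear and a quadratic estimating equation to obtain two candidates far below the logarithmic rate. In Section \ref{Sec:Lower} we build designs under which different parameters produce identical, or nearly identical, laws for the entire infinite record.

\section{Learning Foundations}
We first recall the regression model and then state the problem and its solution.

\subsection{Stochastic Linear Regression}
An \emph{experiment} consists of a vector $w^*\in\R^d$, a filtration $(\F_t)_{t\ge0}$, and observations
\[
y_t=x_t^\top w^*+\eta_t,\qquad t=1,2,\dots,
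\]
where $x_t$ is $\F_{t-1}$-measurable and $\eta_t$ is $\F_t$-measurable. An estimator sees only the pairs $(x_t,y_t)$.

\begin{assumption}\label{Ass:Noise}(Noise)
For some constants $R$ and $\sigma$, unknown to the estimator, $\E[e^{s\eta_t}\mid\F_{t-1}]\le e^{R^2s^2/2}$ for all $s\in\R$, and $\E[\eta_t^2\mid\F_{t-1}]=\sigma^2$.
\end{assumption}
The constant variance is used only in Section \ref{Sec:Two}. All our impossibility results use independent $\cN(0,1)$ noise. We write $\norm{x}_A^2=x^\top Ax$ and
\[
G_n=\sum_{t\le n}x_tx_t^\top,\qquad V_n=I+G_n,\qquad \gamma_n=\log\det V_n .
\]
The next statement is Theorem 1 of \citet{OFUL}, applied conditionally on $\F_\tau$. It holds for any predictable sequence in place of $(x_t)$.

\begin{lemma}\label{Lem:SN}(Self-Normalized Bound)
Let $\tau$ be a stopping time and $\Lambda$ an $\F_\tau$-measurable positive definite matrix. With probability at least $1-\delta$, for all finite $n\ge\tau$,
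\[
\Big\|\sum_{t=\tau+1}^n\eta_tx_t\Big\|^2_{(\Lambda+G_n-G_\tau)^{-1}}\le R^2\Big(\log\frac{\det(\Lambda+G_n-G_\tau)}{\det\Lambda}+2\log\frac1\delta\Big).
\]
\end{lemma}

In a model \emph{with intercept} we have $d\ge2$, $x_t=(1,u_t)$ and $w^*=(b,a)$, with slope $a\in\R^{d-1}$. For a finite set $S$ of rounds, let $G_S$ be its design matrix, $\bar u_S$ its mean input, and $C_S=\sum_{t\in S}(u_t-\bar u_S)(u_t-\bar u_S)^\top$. We abbreviate $C_{\{1,\dots,n\}}$ to $C_n$. For disjoint sets, $C_{S\cup S'}\succeq C_S+C_{S'}$. Moreover, $\norm{(b,a)}_{G_S}^2=|S|(b+a^\top\bar u_S)^2+\norm{a}^2_{C_S}$ for every $(b,a)$. Hence, if $\norm{u_t}\le U$ for all $t$,
\begin{equation}\label{Eq:Centered}
\frac{\min\{|S|,\lmin(C_S)\}}{(1+U)^2}\le\lmin(G_S)\le\lmin(C_S).
\end{equation}
We will often split time into blocks $I_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$, with block means $\bar u_k$, $\bar y_k$ and $\bar\eta_k$.

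\subsection{Consistency under an Excitation Profile}
A \emph{profile} is a nondecreasing unbounded function $g:\{1,2,\dots\}\to(0,\infty)$. Let $\cE_d(g)$ be the class of experiments with intercept in which, almost surely,
\[
\sup_t\norm{u_t}<\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{\lmin(G_{2^k})}{g(k)}>0 .
\]
In this class $\log\lmax(G_n)\sim\log n$, so condition \eqref{Eq:LW} corresponds to $g(k)/k\to\infty$.

An estimator is \emph{$L$-consistent} on a class if it outputs $L$ vectors after each round and, in every experiment of the class, the distance from $w^*$ to the nearest of them tends to zero almost surely. For $L=1$ this is strong consistency.

We call $g$ \emph{$\ell^q$-dominated} if some nonnegative sequence $v\in\ell^q$ satisfies $g(k)\le v_1+\dots+v_k$ for all $k$. Here $v_k$ stands for the information gained when the sample size doubles for the $k$-th time. In particular, $g$ is $\ell^\infty$-dominated if and only if $g(k)=O(k)$.

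\begin{theorem}\label{Th:Main}(Exact Thresholds)
Let $g$ be a profile, $d\ge2$ and $L\ge1$.
\begin{itemize}
\item[{\rm(i)}] If $L=1$ or $d\ge3$, an $L$-consistent estimator on $\cE_d(g)$ exists if and only if $g$ is not $\ell^\infty$-dominated.
\item[{\rm(ii)}] If $L\ge2$ and $d=2$, an $L$-consistent estimator on $\cE_d(g)$ exists if and only if $g$ is not $\ell^2$-dominated.
\end{itemize}
The impossibility statements also hold for randomized estimators and for convergence in probability.
\end{theorem}
The proof is assembled in Section \ref{Sec:Assemble}. For inputs fixed in advance, the requirement is only that $g$ be unbounded, that is, not $\ell^1$-dominated. Adaptivity thus moves the threshold from $\ell^1$ to $\ell^\infty$, and in simple regression a second candidate brings it back to $\ell^2$.

\begin{corollary}\label{Cor:Power}
Suppose that $\lmin(G_n)$ is known to grow at least like $(\log n)^\beta$, that is, $g(k)=k^\beta$ with $\beta>0$.
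\begin{itemize}
\item[{\rm(i)}] If $\beta>1$, one candidate suffices.
\item[{\rm(ii)}] If $1/2\le\beta\le1$, two candidates are necessary and sufficient for $d=2$, and no fixed number suffices for $d\ge3$.
\item[{\rm(iii)}] If $\beta<1/2$, no fixed number suffices for any $d\ge2$.
\end{itemize}
\end{corollary}
\begin{proof}
For $\beta<1/2$ the sequence $v_k=k^{\beta-1}$ is in $\ell^2$ and dominates $g$. The partial sums of any $\ell^2$ sequence are $o(\sqrt k)$, so $g$ is not $\ell^2$-dominated for $\beta\ge1/2$. Now apply Theorem \ref{Th:Main}.
\end{proof}

\section{Biased Regularized Least Squares}\label{Sec:Biased}
In this section the inputs may be unbounded and no intercept is needed. Condition \eqref{Eq:LW} weighs all the information collected against all the growth of the design matrix. We show that it is enough to make this comparison inside a window. For $0\le m<n$ define
\begin{equation}\label{Eq:Ratio}
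r(m,n)=\frac{1+(\gamma_n-\gamma_m)+\log(1+\gamma_m)}{\lmin(G_n-G_m)}\in(0,\infty],\qquad r_n=\min_{0\le m<n'\le n}r(m,n').
\end{equation}
Running ordinary ridge regression on the window would cost the full log-determinant of its design matrix. To avoid this, we regularize toward an estimate computed before the window. Biased regularization is used in meta-learning by \citet{Denevi}. The error decomposition \eqref{Eq:Decomp} below is the one behind Theorem 1 of \citet{Cella}, here with a matrix penalty.

Let $\tau_k=\min\{n\ge0:\gamma_n\ge k\}$ for $k\ge0$. When $\tau_k$ is finite, set
\[
h_k=V_{\tau_k}^{-1}\sum_{t\le\tau_k}y_tx_t,\qquad\Lambda_k=\frac{V_{\tau_k}}{1+\gamma_{\tau_k}},\qquad
\wh_{k,n}=\arg\min_w\sum_{t=\tau_k+1}^n(y_t-x_t^\top w)^2+\norm{w-h_k}^2_{\Lambda_k}.
\]
Note that $\wh_{0,n}$ is ordinary ridge regression and that $h_k=\wh_{0,\tau_k}$. After round $n$ we output $\wh_n=\wh_{k,n'}$, where $(k,n')$ minimizes $r(\tau_k,n')$ subject to $\tau_k<n'\le n$. The method has no tuning parameter.

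\begin{theorem}\label{Th:Local}(Local Excitation Bound)
There is an absolute constant $c$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ and for all $n$ with $r_n<\infty$,
\[
\norm{\wh_n-w^*}^2\le c\,\big(\norm{w^*}^2+R^2(d+\log(1/\delta))\big)\,r_n .
\]
In particular, $\wh_n\to w^*$ almost surely on the event $\{r_n\to0\}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{Lem:SN} to each pair $(\tau_k,\Lambda_k)$ with failure probability $\delta/((k+1)(k+2))$. These probabilities sum to $\delta$. Write $\tau=\tau_k$ and $M=\Lambda_k+G_n-G_\tau$. The normal equations give
\begin{equation}\label{Eq:Decomp}
\wh_{k,n}-w^*=M^{-1}\Big(\Lambda_k(h_k-w^*)+\sum_{t=\tau+1}^n\eta_tx_t\Big).
\end{equation}
We have $\Lambda_k\preceq M\preceq V_n$, $\log\det\Lambda_k=\gamma_\tau-d\log(1+\gamma_\tau)$ and $k\le\gamma_\tau$. Therefore
\[
\norm{\wh_{k,n}-w^*}_M^2\le2\norm{h_k-w^*}^2_{\Lambda_k}+2R^2\big(\gamma_n-\gamma_\tau+(d+4)\log(1+\gamma_\tau)+2\log(2/\delta)\big).
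\]
Using this inequality with index $0$ at time $\tau_k$, and dividing by $1+\gamma_{\tau_k}$, yields
\[
\norm{h_k-w^*}^2_{\Lambda_k}\le2\norm{w^*}^2+2R^2(1+2\log(2/\delta)).
\]
Since $M\succeq G_n-G_\tau$, each $\wh_{k,n}$ satisfies the claimed bound with $r(\tau_k,n)$ in place of $r_n$. Finally, given any $m<n$, take $k=\lfloor\gamma_m\rfloor$. Then $\tau_k\le m$ and $\gamma_{\tau_k}\ge\gamma_m-1$, so $r(\tau_k,n)\le2r(m,n)$.
\end{proof}

The choice $m=0$ shows that the Lai--Wei condition implies $r_n\to0$, even when it holds only along a subsequence. For bounded inputs it also suffices to have occasional windows in which $\det V_n$ grows by a bounded factor and whose smallest eigenvalue outgrows $\log\log n$. Their positions may be adaptive and unknown. Corollary \ref{Cor:Sharp} will show that least squares can fail under this condition, and that neither term in \eqref{Eq:Ratio} can be reduced.

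\section{A Two-Candidate Solution}\label{Sec:Two}
We now take $d=2$ and a profile $g$ that is not $\ell^2$-dominated. The information about the slope has a part within blocks and a part between blocks,
\[
W_k=\sum_{t\in I_k}(u_t-\bar u_k)^2,\qquad B_k=2^k(\bar u_k-\bar u_{k-1})^2,\qquad k\ge1 .
\]
A linear equation will extract the first part and a quadratic equation the second.

\subsection{Weighting the Blocks}
\begin{lemma}\label{Lem:Split}
For every $k\ge1$, $\ \lmin(G_{2^k})\le C_{2^{k+1}-1}\le6\sum_{j=1}^k(W_j+B_j)$.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{Eq:Centered}. Centering at $\bar u_k$ gives
\[
C_{2^{k+1}-1}\le\sum_{j=1}^kW_j+\sum_{j=0}^{k-1}2^j(\bar u_j-\bar u_k)^2 .
\]
Also, $2^{j/2}|\bar u_j-\bar u_k|\le\sum_{i=j+1}^k2^{-(i-j)/2}\sqrt{B_i}$. Young's convolution inequality completes the proof, because $(\sum_{i\ge1}2^{-i/2})^2<6$.
\end{proof}

\begin{lemma}\label{Lem:Weights}
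There are numbers $N_K\to\infty$ and, for each $K$, weights $\omega_1\ge\dots\ge\omega_K\ge0$ with $\sum_k\omega_k^2=1$, such that the following holds. If $v\in\R^K$ satisfies $v_1+\dots+v_k\ge g(k)$ for all $k\le K$, then $\sum_k\omega_kv_k\ge N_K$.
\end{lemma}
\begin{proof}
Let $v^K$ be the point of least norm in the polyhedron defined by these constraints. Set $N_K=\norm{v^K}$ and $\omega=v^K/N_K$. The last claim is the optimality condition for a projection. By the KKT conditions, $v^K$ is a nonnegative combination of the vectors $(1,\dots,1,0,\dots,0)$, so it is nonnegative and nonincreasing. The sequence $N_K$ is nondecreasing. If it were bounded, a subsequence of $(v^K)$ would converge coordinatewise to an $\ell^2$ sequence dominating $g$, which is excluded.
\end{proof}

\subsection{Two Estimating Equations}
Fix $K$ and its weights, and put $\omega_0=\omega_1$. We use the first $n=2^{K+2}-1$ rounds. Let $\widehat\sigma^2=n^{-1}\sum_{t\le n}(y_t-x_t^\top\wh_{0,n})^2$. For a trial slope $s$ define
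\begin{align*}
\Phi(s)&=\sum_{k=1}^K\omega_k\sum_{t\in I_k}(u_t-\bar u_{k-1})\big[(y_t-su_t)-(\bar y_{k+1}-s\bar u_{k+1})\big],\\
\Psi(s)&=\sum_{k=1}^{K+1}\omega_{k-1}\Big[2^k\big((\bar y_k-s\bar u_k)-(\bar y_{k-1}-s\bar u_{k-1})\big)^2-3\widehat\sigma^2\Big].
\end{align*}
The function $\Phi$ centers the inputs with the previous block and the residuals with the next one. This removes the intercept and makes $\Phi(a)$ a martingale sum. The function $\Psi$ checks that the differences between mean residuals have the right variance. Removing an intercept with future observations, and using quadratic moment conditions, are both familiar from dynamic panel models \citep{AB,AS}.

Let $-A$ be the coefficient of $s$ in $\Phi$ and let $H$ be the coefficient of $s^2$ in $\Psi$. If $A\ge H$, we output the root of $\Phi$ twice. Otherwise we output the real parts of the two complex roots of $\Psi$. If the relevant coefficient is zero, the output is arbitrary. Each slope $s$ is paired with the intercept $n^{-1}\sum_{t\le n}(y_t-su_t)$.

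We run this procedure along a fixed sequence $K_1<K_2<\cdots$ with $N_{K_i}\ge2^i$, and always report its latest output.

\begin{theorem}\label{Th:Two}(Two Candidates)
If $g$ is not $\ell^2$-dominated, this estimator is $2$-consistent on $\cE_2(g)$.
\end{theorem}
The proof is in Appendix \ref{App:Two}. Its main step is a deterministic inequality which shows that no design can make both $A$ and $H$ small.

\section{Indistinguishable Designs}\label{Sec:Lower}
Normally the slope is learned by moving the input and watching the output respond. In the design below, each move is correlated with the observer's current forecast error. What the move reveals about that error cancels its effect on the forecast exactly. The move has the same form as the insider's order flow in \citet{Kyle}: a multiple of the forecast error plus noise.

\subsection{Hiding the Slope}\label{Sec:Assemble}
Fix $v_1,v_2,\ldots\in[0,1]$ with $\sum_kv_k=\infty$, and $w^*=(b,a)$ with $\norm a^2\le1/6$. The noise is independent $\cN(0,1)$, and $\zeta_1,\zeta_2,\dots$ are further independent $\cN(0,I_{d-1})$ vectors. The input equals a single value $\bar u_k$ throughout block $I_k$. Start from $\bar u_0=0$, $f_0=0$ and $q_0=1$. At the end of block $k-1$ set
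\begin{align}
p_k&=\frac{2q_{k-1}}{1+q_{k-1}},\qquad q_k=p_k-v_k\norm a^2,\qquad f_k=f_{k-1}+\frac{p_k}2(\bar y_{k-1}-f_{k-1}),\label{Eq:Filter}\\
\bar u_k&=\bar u_{k-1}-\frac{v_k}{p_k}\big(b+a^\top\bar u_{k-1}-f_k\big)\,a+2^{-k/2}\Big(v_kI-\frac{v_k^2}{p_k}aa^\top\Big)^{1/2}\zeta_k.\label{Eq:Move}
\end{align}
By induction, $p_k\in[2/3,1]$ and $q_k\in[1/2,1]$, so the square root exists. For each fixed $(b,a)$ this is a randomized feedback policy, and it defines an experiment. Let $P_a$ be the law of the infinite record $(u_t,y_t)_{t\ge1}$ when $b$ is drawn from $\cN(0,1)$.

\begin{theorem}\label{Th:Hide}(Indistinguishability)
\begin{itemize}
\item[{\rm(i)}] The law $P_a$ depends on $a$ only through $\norm a$. Under $P_a$ the sequence of inputs is independent of the sequence of outputs.
\item[{\rm(ii)}] If $v\in\ell^2$, then $\mathrm{KL}(P_a\,\|\,P_0)\le3\norm a^4\sum_kv_k^2$.
\item[{\rm(iii)}] Almost surely under $P_a$, the inputs are bounded and $\liminf_k\lmin(G_{2^k})/(v_1+\dots+v_k)>0$.
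\end{itemize}
\end{theorem}
The proof is in Appendix \ref{App:Hide}. With $v_k=1$, the smallest eigenvalue grows like $\log n$, yet the whole record says nothing about the direction of $a$. We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{Th:Main}]
If $g$ is not $\ell^\infty$-dominated, then $\limsup_kg(k)/k=\infty$. On $\cE_d(g)$ we have $\gamma_n=O(\log n)$ almost surely. Hence $\liminf_kr(0,2^k)=0$, and Theorem \ref{Th:Local} gives a $1$-consistent estimator. Sufficiency in (ii) is Theorem \ref{Th:Two}.

For necessity, take a dominating sequence, in $\ell^\infty$ for (i) and in $\ell^2$ for (ii). Rescale it to a sequence $v$ with values in $[0,1]$. Its sum is infinite because $g$ is unbounded. By Theorem \ref{Th:Hide}(iii) and Fubini's theorem, for each $a$ and almost every $b$ the experiment above belongs to $\cE_d(g)$.

We choose distinct slopes $a_0,\dots,a_L$ and a law $P$ such that every $P_{a_i}$ is within total variation $1/(2L+2)$ of $P$. In case (i), the sphere $\norm a^2=1/6$ contains $L+1$ distinct points, and they all give the same law. In case (ii), take $P=P_0$ and sufficiently small slopes, and use Theorem \ref{Th:Hide}(ii) with Pinsker's inequality.

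Let $\epsilon>0$ be less than half the smallest distance between these slopes. Let $E_{i,n}$ be the event that some output at round $n$ has slope within $\epsilon$ of $a_i$. At most $L$ of these $L+1$ events can occur together. If the estimator were $L$-consistent in probability, dominated convergence over $b$ would give $P_{a_i}(E_{i,n})\to1$ for each $i$. Then
\[
L\ge\sum_{i=0}^LP(E_{i,n})\ge L+\tfrac12-o(1),
\]
a contradiction. An independent random seed does not change total variation distances, so the argument covers randomized estimators.
\end{proof}

The same design shows that the local condition of Section \ref{Sec:Biased} is sharp. The proof is in Appendix \ref{App:Sharp}.

\begin{corollary}\label{Cor:Sharp}
Let $d=2$.
\begin{itemize}
\item[{\rm(i)}] There is an experiment in which $r_n\to0$ almost surely but least squares is not consistent.
\item[{\rm(ii)}] Let $\phi\ge0$ satisfy $\phi(s)/s\to0$ as $s\to\infty$. Modify \eqref{Eq:Ratio} by applying $\phi$ to either of the terms $\gamma_n-\gamma_m$ and $\log(1+\gamma_m)$. Then no estimator is consistent in all experiments in which the modified $r_n$ tends to zero almost surely.
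\end{itemize}
\end{corollary}

\subsection{A Known Policy}
The policy \eqref{Eq:Move} changes with $w^*$, as the model of Lai and Wei allows. One might hope that knowing the policy restores consistency at the logarithmic rate. It does not, even for the recursion of \citet{RM},
\begin{equation}\label{Eq:RM}
u_1=0,\qquad u_{t+1}=u_t-\frac{y_t}{\alpha(t+1)},
\end{equation}
where $\alpha>0$ is a known constant.

\begin{theorem}\label{Th:RM}(Known Policy)
Let $d=2$, let the noise be independent $\cN(0,1)$, and let the inputs follow \eqref{Eq:RM}. Set $\Theta=\{(0,0)\}\cup\{(b,\alpha):b\in\R\}$. For every $w^*\in\Theta$, almost surely $u_t$ converges and $C_n\sim\alpha^{-2}\log n$. Nevertheless, no estimator converges in probability to $w^*$ for every $w^*\in\Theta$.
\end{theorem}
The proof is in Appendix \ref{App:RM}. By \eqref{Eq:Centered}, $\lmin(G_n)$ is of order $\log n$ throughout $\Theta$. Hence no choice of estimator removes the exceptional null set from the Bayesian consistency theorems.

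\section{Conclusions and Future Work}
We determined which growth rates of the smallest design eigenvalue permit consistent estimation from adaptive data. As a requirement on that rate, the logarithm of Lai and Wei is necessary for every estimator, although it need only be exceeded along a subsequence. Less excitation suffices when it is concentrated in windows, or when two candidates are allowed in simple regression.

Several questions remain. Our positive results assume sub-Gaussian noise, whereas Lai and Wei need only a conditional moment of order above two. Our lower bounds for $L\ge2$ use policies that the estimator does not know, and the corresponding thresholds for known policies are open. It would also be useful to know whether two candidates suffice in higher dimension when only one direction is poorly excited.

\clearpage
\begin{center}\textbf{\Large Supplemental Material}\end{center}
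\appendix

\section{Proof of Theorem \ref{Th:Two}}\label{App:Two}
All quantities refer to $K=K_i$, and limits are taken as $i\to\infty$. From the definition of $\Psi$,
\[
H=\sum_{k=1}^{K+1}\omega_{k-1}B_k .
\]
The weights are nonincreasing, so both $\sum_{k=1}^K\omega_kB_k$ and $\sum_{k=1}^K\omega_kB_{k+1}$ are at most $H$. Define $\Gamma=H+\sum_{k=1}^K\omega_kW_k$.

\paragraph{The signal is large.} By Lemma \ref{Lem:Split}, almost surely there are $c>0$ and $c'\ge0$ such that $\sum_{j\le k}(W_j+B_j)\ge c\,g(k)-c'$ for all $k$. Add $c'$ to the first term, divide by $c$, and apply Lemma \ref{Lem:Weights}. Since $\omega_1\le1$, this gives
\begin{equation}\label{Eq:Gamma}
\Gamma\ge\sum_{k=1}^K\omega_k(W_k+B_k)\ge c\,2^i-c' .
\end{equation}

\paragraph{One of the equations captures it.} Expanding around $\bar u_k$,
\[
\sum_{t\in I_k}(u_t-\bar u_{k-1})(u_t-\bar u_{k+1})=W_k+2^k(\bar u_k-\bar u_{k-1})(\bar u_k-\bar u_{k+1})\ge W_k-\frac{B_k+B_{k+1}}2 .
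\]
The weighted sum of the left-hand sides is $A$. Hence $A\ge\sum_k\omega_kW_k-H=\Gamma-2H$, and so
\begin{equation}\label{Eq:Max}
\max\{A,H\}\ge\Gamma/3 .
\end{equation}

\paragraph{Noise in the linear equation.} At the true slope, the bracket in $\Phi$ equals $\eta_t-\bar\eta_{k+1}$. Thus $\Phi(a)=\sum_tz_t\eta_t$, where for $t\in I_k$
\[
z_t=\omega_k(u_t-\bar u_{k-1})\mathbf 1\{1\le k\le K\}-\tfrac12\omega_{k-1}(\bar u_{k-1}-\bar u_{k-2})\mathbf 1\{2\le k\le K+1\}.
\]
Each $z_t$ is $\F_{t-1}$-measurable. Since $\omega_k\le1$,
\[
\sum_tz_t^2\le2\sum_{k=1}^K\omega_k^2(W_k+B_k)+\sum_{k=1}^K\omega_k^2B_k\le3\Gamma .
\]
Apply Lemma \ref{Lem:SN} to $(z_t)$ with $\tau=0$, $\Lambda=1$ and $\delta=i^{-2}$. By the Borel--Cantelli lemma, almost surely for all large $i$,
\[
\Phi(a)^2\le R^2(1+3\Gamma)\big(\log(1+3\Gamma)+4\log i\big).
\]
Together with \eqref{Eq:Gamma}, this shows that $\Phi(a)/\Gamma\to0$.

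\paragraph{Noise in the quadratic equation.} Let $Z_k=2^k(\bar\eta_k-\bar\eta_{k-1})^2-3\sigma^2$. Then
\[
\Psi(a)=\sum_{k=1}^{K+1}\omega_{k-1}Z_k+3(\sigma^2-\widehat\sigma^2)\sum_{k=1}^{K+1}\omega_{k-1}.
\]
By Assumption \ref{Ass:Noise}, $Z_k$ has mean zero given the history before block $k-1$. Hence $\E Z_jZ_k=0$ whenever $|j-k|\ge2$. The variable $2^{k/2}(\bar\eta_k-\bar\eta_{k-1})$ is sub-Gaussian with variance proxy $3R^2$, so $\E Z_k^2=O(R^4)$ uniformly in $k$. Since $\sum_k\omega_{k-1}^2\le2$, the first sum has second moment $O(R^4)$. By Chebyshev's inequality and Borel--Cantelli, its absolute value is eventually at most $i$.

For the second sum, recall that $n=2^{K+2}-1$. The proof of Theorem \ref{Th:Local} gives $\norm{\wh_{0,n}-w^*}^2_{V_n}=O(\log n)$ almost surely. By the triangle inequality, $\widehat\sigma$ differs from $(n^{-1}\sum_{t\le n}\eta_t^2)^{1/2}$ by $O(\sqrt{\log n/n})$. The martingale $\sum_tt^{-2/3}(\eta_t^2-\sigma^2)$ is bounded in mean square, so Kronecker's lemma gives $n^{-1}\sum_{t\le n}\eta_t^2=\sigma^2+o(n^{-1/3})$. The second sum is therefore $O(K2^{-K/3})$. With \eqref{Eq:Gamma}, we obtain $\Psi(a)/\Gamma\to0$ almost surely.

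\paragraph{Conclusion.} If $A\ge H$, then by \eqref{Eq:Max} the root $s$ of $\Phi$ satisfies $|s-a|=|\Phi(a)|/A\le3|\Phi(a)|/\Gamma$. Otherwise $H\ge\Gamma/3$. Writing $\Psi(a)=H(a-s_1)(a-s_2)$, where $s_1,s_2$ are the roots of $\Psi$, we get
\[
\min_{j=1,2}|a-\operatorname{Re}s_j|^2\le|a-s_1|\,|a-s_2|\le3|\Psi(a)|/\Gamma .
\]
Both bounds tend to zero almost surely. The intercept paired with a slope $s$ has error $(a-s)n^{-1}\sum_{t\le n}u_t+n^{-1}\sum_{t\le n}\eta_t$. For the better of the two slopes this also tends to zero, because the inputs are bounded. \qed

\section{Proof of Theorem \ref{Th:Hide}}\label{App:Hide}
\paragraph{Part (i).} Let $\mu_k=b+a^\top\bar u_k$. Let $\mathcal H_k$ be generated by the observations in blocks $0,\dots,k-1$ together with $\bar u_k$. We prove by induction that
\begin{equation}\label{Eq:Posterior}
\mu_k\mid\mathcal H_k\ \sim\ \cN(f_k,\,2^{-k}q_k).
\end{equation}
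For $k=0$ this is the distribution of $b$. Assume it for $k-1$. Block $k-1$ supplies $2^{k-1}$ observations of $\mu_{k-1}$ with independent unit Gaussian noise. Given these observations and $\mathcal H_{k-1}$, the Gaussian posterior formula shows that the forecast error $e=\mu_{k-1}-f_k$ is $\cN(0,2^{-k}p_k)$.

Let $\Delta=\bar u_k-\bar u_{k-1}$. Under the same conditioning, \eqref{Eq:Move} shows that $(e,\Delta)$ is jointly Gaussian and centered, with
\[
\operatorname{Cov}(\Delta)=2^{-k}v_kI,\qquad\operatorname{Cov}(\Delta,e)=-2^{-k}v_ka .
\]
The new forecast error is $\mu_k-f_k=e+a^\top\Delta$. It is uncorrelated with $\Delta$, and hence independent of it. Its variance is $2^{-k}(p_k-v_k\norm a^2)=2^{-k}q_k$. This proves \eqref{Eq:Posterior}.

The law $P_a$ can therefore be generated by alternating two steps.
\begin{itemize}
\item Set $\bar u_k=\bar u_{k-1}+2^{-k/2}\sqrt{v_k}\,\xi_k$, where $\xi_k\sim\cN(0,I)$ is independent of the past.
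\item Draw the outputs of block $k$ from $\cN(f_k\mathbf 1,\ I+2^{-k}q_k\mathbf 1\mathbf 1^\top)$.
\end{itemize}
By \eqref{Eq:Filter}, $q_k$ is deterministic and $f_k$ is a function of the earlier outputs alone. Both depend on $a$ only through $\norm a$. This proves (i).

\paragraph{Part (ii).} Put $\epsilon_k=1-q_k\in[0,1/2]$. Then $\epsilon_0=0$ and
\[
\epsilon_k=\frac{\epsilon_{k-1}}{1+q_{k-1}}+v_k\norm a^2\le\tfrac23\epsilon_{k-1}+v_k\norm a^2 .
\]
By Young's convolution inequality, $\sum_k\epsilon_k^2\le9\norm a^4\sum_kv_k^2$.

For $a=0$, all $p_k$ and $q_k$ equal one. Let $f_k^0$ be the corresponding forecast computed from the same outputs, and let $D_k=2^{k/2}(f_k-f_k^0)$. From \eqref{Eq:Filter},
\[
f_{k+1}-f^0_{k+1}=\tfrac12(f_k-f_k^0)-\frac{\epsilon_k}{2(1+q_k)}(\bar y_k-f_k).
\]
Under $P_a$ and given $\mathcal H_k$, the variable $\bar y_k-f_k$ is $\cN(0,2^{-k}(1+q_k))$. Thus
\[
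\E D_{k+1}^2=\tfrac12\E D_k^2+\frac{\epsilon_k^2}{2(1+q_k)}\le\tfrac12\E D_k^2+\tfrac13\epsilon_k^2 .
\]
Since $D_0=0$, we obtain $\sum_k\E D_k^2\le\frac23\sum_k\epsilon_k^2$.

The input moves have the same conditional law under $P_a$ and $P_0$. So do the deviations of the outputs from their block mean, and these are independent of that mean. Only $\bar y_k$ contributes to the divergence. With $\rho_k=(1+q_k)/2\in[3/4,1]$, its contribution is
\[
\tfrac12(\rho_k-1-\log\rho_k)+\tfrac14\E D_k^2\le\tfrac18\epsilon_k^2+\tfrac14\E D_k^2 .
\]
By the chain rule, $\mathrm{KL}(P_a\|P_0)\le(\frac18+\frac16)\sum_k\epsilon_k^2\le3\norm a^4\sum_kv_k^2$.

\paragraph{Part (iii).} The inputs are bounded because $\sum_k2^{-k/2}\norm{\xi_k}<\infty$ almost surely. A direct computation gives
\begin{equation}\label{Eq:Pair}
C_{I_{j-1}\cup I_j}=\frac{2^j}3(\bar u_j-\bar u_{j-1})(\bar u_j-\bar u_{j-1})^\top=\frac{v_j}3\xi_j\xi_j^\top .
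\end{equation}
These pairs of blocks are disjoint for odd $j$, and also for even $j$. Averaging the two resulting bounds gives
\begin{equation}\label{Eq:Sum}
C_{2^k-1}\succeq\frac16\sum_{j=1}^{k-1}v_j\xi_j\xi_j^\top .
\end{equation}
We have $\sum_jv_j^2/(1+v_1+\dots+v_j)^2<\infty$ and $\sum_jv_j=\infty$. Kolmogorov's strong law therefore yields $\sum_{j<k}v_j\xi_j\xi_j^\top\big/\sum_{j\le k}v_j\to I$ almost surely. The claim follows from \eqref{Eq:Centered}. \qed

\section{Proof of Corollary \ref{Cor:Sharp}}\label{App:Sharp}
Take $v_k=1$ and $a=\pm1/\sqrt6$. The proof of Theorem \ref{Th:Main} shows that every estimator fails for one of the two signs and a set of $b$ of positive measure. By \eqref{Eq:Sum} and Lemma \ref{Lem:Split}, in which now $W_j=0$ and $B_j=\xi_j^2$, the quantity $C_{2^k-1}$ is almost surely of exact order $k$. Since $\det V_n=1+\operatorname{tr}G_n+nC_n$,
\[
\gamma_{2^k-1}=k\log2+\log k+O(1).
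\]

\paragraph{Part (i).} Choose one of these experiments in which least squares fails and the above almost sure properties hold. After block $k_i=\lceil\exp(2^i)\rceil$, insert $2\cdot4^i$ extra rounds whose inputs alternate between $u=1$ and $u=-1$. The policy ignores these rounds.

The $i$-th inserted window has design matrix $2\cdot4^iI$. For this window, $\gamma_n-\gamma_m=O(i)$ and $\log(1+\gamma_m)=O(2^i)$. Hence $r_n\to0$.

Up to round $n$, only $O((\log\log n)^2)$ rounds are inserted. They change $G_n$ and $\sum_t\eta_tx_t$ by $o(\log n)$ almost surely, while the original rounds have smallest eigenvalue of order $\log n$. The new least squares error is thus $(I+o(1))$ times the old one, plus $o(1)$. It therefore still fails to converge to zero.

\paragraph{Part (ii).} It suffices to show that the modified $r_n$ tends to zero almost surely in the original experiments. If $\phi$ is applied to $\gamma_n-\gamma_m$, take $m=0$ and $n=2^k-1$. The numerator is $o(k)$ and the denominator is of order $k$.

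If $\phi$ is applied to $\log(1+\gamma_m)$, take the window $I_{j-1}\cup I_j$. Then $\gamma_n-\gamma_m=O(1)$, so the numerator is $o(\log j)$. By the second Borel--Cantelli lemma, $\xi_j^2\ge\log j$ infinitely often. For those $j$, \eqref{Eq:Pair} and \eqref{Eq:Centered} show that the denominator is at least a constant multiple of $\log j$. \qed

\section{Proof of Theorem \ref{Th:RM}}\label{App:RM}
Let $w^*=(b,\alpha)$ and $\mu_t=b+\alpha u_t$. Then $y_t=\mu_t+\eta_t$ and $\mu_{t+1}=\mu_t-y_t/(t+1)$. Let $Q$ be the law of the record when $b\sim\cN(0,1)$, and let $Q_0$ be its law when $w^*=(0,0)$.

\paragraph{The two laws are equivalent.} When $b\sim\cN(0,1)$, the conditional law of $\mu_t$ given $y_1,\dots,y_{t-1}$ is $\cN(0,1/t)$. This holds for $t=1$. If it holds for $t$, observing $y_t$ updates it to $\cN(y_t/(t+1),1/(t+1))$, and the recursion subtracts exactly this mean.

Hence the outputs are independent $\cN(0,1+1/t)$ variables under $Q$, and independent $\cN(0,1)$ variables under $Q_0$. The squared Hellinger distances between the factors are $O(t^{-2})$, which is summable. By the theorem of \citet{Kakutani}, the two product laws are mutually absolutely continuous. The inputs are the same function of the outputs in both cases, so $Q$ and $Q_0$ are equivalent.

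Suppose that a slope estimate $\widehat a_n$ were consistent in probability on $\Theta$. By dominated convergence, $Q(\widehat a_n\le\alpha/2)\to0$. Absolute continuity then gives $Q_0(\widehat a_n\le\alpha/2)\to0$, which contradicts consistency at $(0,0)$.

\paragraph{The excitation is logarithmic.} For slope $\alpha$ this goes back to \citet{LR}; we include the short argument. The recursion gives $t\mu_t=b-\sum_{s<t}\eta_s$, so $\mu_t\to0$ and $u_t$ converges.

When $b\sim\cN(0,1)$, the sequence $(\mu_t)$ is centered Gaussian with covariance $1/\max\{s,t\}$. Thus $\sum_{t\le n}\mu_t^2$ has mean $\log n+O(1)$ and variance $O(\log n)$. Chebyshev's inequality and Borel--Cantelli along $n=\lceil e^{j^2}\rceil$, followed by monotonicity, give $\sum_{t\le n}\mu_t^2\sim\log n$ almost surely. Changing $b$ changes $(\mu_t)$ by a square-summable sequence, so the same holds for every $b$.

By the law of the iterated logarithm, $n^{-1}(\sum_{t\le n}\mu_t)^2=O(\log\log n)$. Therefore
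\[
\alpha^2C_n=\sum_{t\le n}\mu_t^2-\frac1n\Big(\sum_{t\le n}\mu_t\Big)^2\sim\log n .
\]
The convergence of $u_t$ and this asymptotic are properties of the record that hold $Q$-almost surely. By equivalence, they also hold almost surely for $w^*=(0,0)$. \qed

\end{document}
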